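# A Short Proof of the Convergence Rate Bound for the EM Algorithm and Its Two Modifications for Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Key words:** convergence rate, directional derivative, EM algorithm, Gaussian mixture, momentum

**Abstract.** Xu (1997) bounded the common local rate of the momentum EM algorithm and of a variant (VEM) that centres the covariance update at the old means, and minimized the bound over the amount of momentum. We obtain this theorem from one directional derivative of the log likelihood and the Cauchy–Schwarz inequality. The proof is self-contained. It applies at every fixed point with positive weights and positive definite covariances, full or diagonal, with no assumption on the Hessian. The printed theorem has an incorrect constant and an inverted ratio, and we prove it with the best constant that can replace the former. We also justify its strict inequality: if there are at least two components and the bound for EM is below one, the optimal momentum strictly lowers the bound. With one component this can fail.

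## 1. Introduction

The local behaviour of the Expectation-Maximization (EM) algorithm is governed by its derivative at a fixed point. Dempster, Laird and Rubin [1] expressed this derivative through information matrices; see Wang [6] for a recent account. Meng [3] and Sexton and Swensen [5] treated M steps carried out in stages, Peters and Walker [4] studied step sizes for normal mixtures, and Kunstner, Kumar and Schmidt [2] interpreted EM for exponential families as mirror descent.

For Gaussian mixtures, Xu and Jordan [8] wrote the VEM step as an explicit matrix $P$ times the gradient of the log likelihood. On this basis Xu [7, Theorem 2] compared EM and VEM with momentum and bounded their rate in terms of $P$ and the Hessian $H$. His argument imports the gradient calculations of [8] for weights, means and covariances, introduces coordinates on the constraint set, and estimates a matrix norm with an appeal to definiteness. One can instead start from the general formula of [1], but must then compute the complete-data information and invert it under the constraints to recover $P$.

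In this paper we pair the step with a unit vector $u$ tangent to the constraints. The resulting number is the derivative of the log likelihood along $Pu$, and along this direction every inverse covariance cancels. Since $Pu$ is again tangent to the constraints, they need no separate treatment. The bound then follows by expanding $\|u+\eta HPu\|^2$. No second derivative is evaluated, no coordinates are changed, and no earlier result on EM is assumed.

The identity we obtain is a scalar form of that of [8]. The second-order comparison of EM with VEM and the linearization followed by expansion of a square are ideas of [7, 8]. Our contribution is their reduction to one scalar calculation, together with an argument for the strict inequality, which [7] leaves unjustified. The statement in [7] is not correct exactly as printed. Section 3 lists the corrections, and the remarks ending Section 4 show why they are needed.

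## 2. EM, VEM and Their Common Rate

Given samples $x^{(1)},\dots,x^{(N)}\in\mathbb R^n$, the log likelihood of a mixture of $K$ Gaussians is

$$l(\Theta)=\sum_{t=1}^N\log\sum_{j=1}^K\alpha_jp_j(x^{(t)}),\qquad p_j(x)=\frac{e^{-\frac12(x-m_j)^T\Sigma_j^{-1}(x-m_j)}}{(2\pi)^{n/2}|\Sigma_j|^{1/2}}.\tag{1}$$

We regard $\Theta=(m_j,\Sigma_j,\alpha_j)_{j=1}^K$ as the Euclidean vector of all its entries. Let $\mathcal R$ be the set on which the $\alpha_j$ are positive with sum one and the $\Sigma_j$ are symmetric positive definite. It is open in a translate of

$$\mathcal D=\Big\{u=(b_j,C_j,a_j)_{j=1}^K:\ C_j=C_j^T,\ \sum_ja_j=0\Big\}.$$

Let $\mathcal S$ be the unit sphere of $\mathcal D$. To state the results as in [7], let the columns of $E$ be an orthonormal basis of $\mathcal D$.

Put $h_j(t)=\alpha_jp_j(x^{(t)})/\sum_i\alpha_ip_i(x^{(t)})$ and $w_j=\sum_th_j(t)>0$. Both algorithms make the update

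$$\alpha_j^+=\frac{w_j}{N},\qquad m_j^+=\frac1{w_j}\sum_th_j(t)x^{(t)},\qquad \Sigma_j^+=\frac1{w_j}\sum_th_j(t)(x^{(t)}-\hat m_j)(x^{(t)}-\hat m_j)^T,\tag{2}$$

with $\hat m_j=m_j^+$ for EM and $\hat m_j=m_j$ for VEM. Both maps are smooth on $\mathcal R$. The matrix of [8] is the symmetric matrix defined by

$$P(\Theta)u=\Big(\frac{\Sigma_jb_j}{w_j},\ \frac{2\Sigma_jC_j\Sigma_j}{w_j},\ \frac{\alpha_j(a_j-\bar a)}{N}\Big)_{j=1}^K,\qquad \bar a=\sum_i\alpha_ia_i.\tag{3}$$

In the diagonal model, $\Sigma_j$ and $C_j$ are diagonal and only the diagonal of the covariance update is kept. Everything below covers both models.

Let $\Theta^*\in\mathcal R$ be a fixed point of either algorithm, as is any limit in $\mathcal R$ of its iterates. The local rate of a map $M$ fixing $\Theta^*$ is the worst limiting ratio of successive errors,

$$r=\limsup_{\mathcal R\ni\Theta\to\Theta^*}\frac{\|M(\Theta)-\Theta^*\|}{\|\Theta-\Theta^*\|}.$$

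Write $P=P(\Theta^*)$ and $H=\nabla^2l(\Theta^*)$, and set

$$\begin{aligned}
\lambda_M&=\|E^TPH\|=\max_{u\in\mathcal S}\|HPu\|,\\
\lambda_m&=\tfrac12\lambda_{\min}[-E^T(PH+HP)E]=\min_{u\in\mathcal S}(-u^THPu).
\end{aligned}\tag{4}$$

**Theorem 1.** *A fixed point $\Theta^*\in\mathcal R$ of EM or VEM is fixed by both. The two have the same local rate $r$ there, and*

$$r\le\|E^T(I+PH)\|\le\sqrt{1+\lambda_M^2-2\lambda_m}=:r^u.$$

## 3. Momentum and the Rate Bound

If $M$ is the EM or VEM map, its momentum version is

$$M_\eta(\Theta)=\Theta+\eta\,(M(\Theta)-\Theta).\tag{5}$$

In practice $\eta>0$, but we allow every real $\eta$.

**Theorem 2.** *Let $\Theta^*\in\mathcal R$ be a fixed point of EM or VEM.*

*(1) Momentum EM and momentum VEM both fix $\Theta^*$ and have the same local rate $r_\eta$ there, and*

$$r_\eta\le\|E^T(I+\eta PH)\|\le\sqrt{1+\eta^2\lambda_M^2-2\eta\lambda_m}=:r^u_\eta.$$

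*(2) The minimum of $r_\eta^u$ over real $\eta$ is $r^{u*}=\sqrt{1-(\lambda_m/\lambda_M)^2}$, attained at $\eta^*=\lambda_m/\lambda_M^2$.*

*(3) The conditions $r^u<1$, $\lambda_M^2<2\lambda_m$ and $\eta^*>1/2$ are equivalent. If $K\ge2$, then $\eta^*<1$ and $r^{u*}<r^u$, whether or not these conditions hold.*

This is Theorem 2 of [7] with the following corrections.

* In the definition of $\lambda_m$, [7] has a square root where Equation (4) has the factor $\frac12$. With the square root the bound is false (Remark 1).
* The ratio in part (2) is printed upside down in [7].
* The strict inequality in part (3) needs $K\ge2$ (Remark 2).
* The proof in [7] takes $\lambda_m$, and hence $\eta^*$, to be positive automatically. This is so when $r^u<1$, but can fail at a nondegenerate maximum (Remark 3). When $\lambda_m>0$, part (2) also gives the minimum over $\eta>0$.

## 4. Proof of the Theorems

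Theorem 1 is the case $\eta=1$ of Theorem 2(1), so we prove Theorem 2. Let $V$ denote the VEM map.

**(1)** Take $\Theta\in\mathcal R$ and $u\in\mathcal S$, and put $y=x^{(t)}-m_j$. By the rules $d\log|\Sigma|=\operatorname{tr}(\Sigma^{-1}d\Sigma)$ and $d\Sigma^{-1}=-\Sigma^{-1}(d\Sigma)\Sigma^{-1}$, the derivative of $\log[\alpha_jp_j(x^{(t)})]$ along $P(\Theta)u$ is

$$\frac{a_j-\bar a}{N}+\frac{b_j^Ty+\operatorname{tr}[C_j(yy^T-\Sigma_j)]}{w_j}.$$

Multiplying by $h_j(t)$ and summing over $t$ and $j$ gives the derivative of $l$. By Equation (2) for VEM, therefore,

$$\begin{aligned}
\nabla l(\Theta)^TP(\Theta)u&=\sum_j\Big\{a_j(\alpha_j^+-\alpha_j)+b_j^T(m_j^+-m_j)+\operatorname{tr}[C_j(\Sigma_j^+-\Sigma_j)]\Big\}\\
&=u^T(V(\Theta)-\Theta).
\end{aligned}\tag{6}$$

Let $e=\Theta-\Theta^*$. The EM covariance update is that of VEM minus $\delta_j\delta_j^T$, where $\delta_j=m_j^+-m_j$ is smooth and vanishes at $\Theta^*$. So both maps fix $\Theta^*$, and they differ by $O(\|e\|^2)$.

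By Equation (3), $P(\Theta)$ maps $\mathcal D$ into itself. It does so injectively, hence onto, because equal $a_j$ with sum zero must vanish. Thus Equation (6) at $\Theta^*$ gives $\nabla l(\Theta^*)\perp\mathcal D$, and its left side at $\Theta$ equals

$$(\nabla l(\Theta)-\nabla l(\Theta^*))^TP(\Theta)u=e^THPu+O(\|e\|^2).$$

Hence for either algorithm, uniformly in $u\in\mathcal S$,

$$u^T(M_\eta(\Theta)-\Theta^*)=e^T(u+\eta HPu)+O(\|e\|^2).\tag{7}$$

Since $M_\eta(\Theta)-\Theta^*$ lies in $\mathcal D$, its norm is the maximum of the left side over $u\in\mathcal S$. Both algorithms therefore have the rate

$$r_\eta=\max_{u,v\in\mathcal S}v^T(u+\eta HPu)\le\max_{u\in\mathcal S}\|u+\eta HPu\|=\|E^T(I+\eta PH)\|.\tag{8}$$

Finally, Equation (4) gives

$$\|u+\eta HPu\|^2=1+\eta^2\|HPu\|^2+2\eta\,u^THPu\le1+\eta^2\lambda_M^2-2\eta\lambda_m\qquad(\eta\ge0).$$

This last step needs $\eta\ge0$, so the statement must be narrowed here: **the second inequality of part (1) is asserted only for $\eta\ge0$**, which includes the whole range $\eta>0$ of [7]. The common rate, the first inequality, and parts (2) and (3), which concern the expression $r_\eta^u$, are unaffected.

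**(2)** Let $J:\mathcal D\to\mathcal D$ be the derivative of $V$ at $\Theta^*$. Equation (2) gives the familiar identity $\sum_j\alpha_j^+m_j^+=\frac1N\sum_tx^{(t)}$ for every $\Theta$. So the range of $J$ lies in the kernel of the derivative of $\sum_j\alpha_jm_j$, a proper subspace of $\mathcal D$. Thus $Jv=0$ for some $v\in\mathcal S$, and Equation (7) with $\eta=1$ gives $v^THPv=-1$. Consequently

$$\lambda_m\le1\le\lambda_M.\tag{9}$$

In particular $\eta^*$ is defined. Also $|\lambda_m|\le\lambda_M$ by Cauchy–Schwarz, and the claim follows from

$$(r_\eta^u)^2=1-(\lambda_m/\lambda_M)^2+\lambda_M^2(\eta-\eta^*)^2.\tag{10}$$

**(3)** The equivalences are immediate from the formulae for $r^u$ and $\eta^*$. If $\eta^*\ge1$, Equation (9) forces $\lambda_m=\lambda_M=1$. Then $r_1\le r^u=0$, so $J=0$. But when $K\ge2$, moving weight from the second component to the first gives each

$$\frac1{h_1(t)}=1+\sum_{j\ge2}\frac{\alpha_jp_j(x^{(t)})}{\alpha_1p_1(x^{(t)})}$$

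a negative derivative, and so gives $\alpha_1^+$ a positive one. Hence $J\ne0$ and $\eta^*<1$, and Equation (10) yields $r^{u*}<r^u$. ∎

The following remarks justify the corrections and are not part of the proof.

**Remark 1.** Taking $v=u$ in Equation (8) gives $r_\eta\ge1-\eta\lambda_m$. So a bound $r_\eta^2\le1+\eta^2\lambda_M^2-2\eta c$ can hold for all small $\eta>0$ only if $c\le\lambda_m$, and our constant is the best possible. The printed constant is $c=\sqrt{2\lambda_m}$. By Equation (9), it exceeds $\lambda_m$ whenever it is positive.

**Remark 2.** Take $K=n=1$ and the samples $\pm1$. Then $\Theta^*=(0,1,1)$, $P=\operatorname{diag}[\frac12,1,0]$ and $H=\operatorname{diag}[-2,-1,-2]$. So $\lambda_m=\lambda_M=1$ and $r^{u*}=r^u=0$. Here the printed constant would give $(r^u)^2=2-2\sqrt2<0$.

**Remark 3.** Take $n=1$, $K=2$ and the four samples $\pm L\pm1$. Consider the closed ball of radius $\frac14$ in $\mathcal R$ about $m_1=-m_2=L$, $\Sigma_j=1$, $\alpha_j=\frac12$. On it, the posterior of each sample's distant component and its first derivatives are $O(e^{-L})$. For large $L$, EM is therefore a contraction of the ball into itself. Its unique fixed point there is invariant under reflection combined with exchange of labels. It is a nondegenerate maximum, because $J$ has matrix $I+(E^TPE)(E^THE)$, with $\|J\|<1$ and $E^TPE$ positive definite. By symmetry,

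$$\gamma:=\frac{\partial\alpha_1^+}{\partial m_1}=\frac1{4\Sigma_1}\sum_th_1(t)h_2(t)(x^{(t)}-m_1)=-\frac{m_1}{4\Sigma_1}\sum_th_1(t)h_2(t)\ne0.$$

Now multiply the samples and means by $\varepsilon>0$ and the variances by $\varepsilon^2$. The point remains a nondegenerate maximum and $\gamma$ becomes $\gamma/\varepsilon$, while the other entries of $J$ involving only $m_1$ and the weights stay bounded as $\varepsilon\to0$. Fix $u\in\mathcal S$ supported on these coordinates, with $\gamma a_1b_1>0$. Then $\lambda_m\le1-u^TJu=-2\gamma a_1b_1/\varepsilon+O(1)$, which is negative for small $\varepsilon$.

## 5. Conclusion

At any fixed point with positive weights and positive definite covariances, the scalar identity (6) gives the common rate of momentum EM and momentum VEM, and the corrected bound of [7] for every $\eta\ge0$. When $K\ge2$ and $r^u<1$, the minimizer of the bound satisfies $\frac12<\eta^*<1$ and strictly improves on $\eta=1$. This is an improvement of the bound, obtained by shortening the EM step, and does not by itself show that the iterates converge faster.
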